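# A Wiener lemma for the Tensor-Train ranks of well-conditioned, hierarchically low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Tensor Train (QTT) solvers for integral equations rest on an observation of Corona, Rahimian and Zorin: the inverse of the system matrix compresses about as well as the matrix itself. We determine how far this is true. We consider uniformly well-conditioned matrices on a uniform geometric tree. We assume that they can be approximated to any accuracy $\varepsilon$, in the spectral norm, by matrices whose QTT ranks and far-field ranks are both bounded independently of the size $N$. No smoothness or translation invariance is assumed.

We prove that QTT ranks $O(\varepsilon^{-\gamma})$ for these approximants give ranks $O(\varepsilon^{-\gamma'})$ for the inverse, for every $\gamma'>\gamma$. If the QTT ranks are $O(\log^p(1/\varepsilon))$ and the far-field ranks are polylogarithmic, the inverse has ranks $\exp(O(\log^{p/(p+1)}(1/\varepsilon)))$, and this exponent is optimal. If, in addition, the near-field blocks on each level span a space of bounded dimension, the inverse has polylogarithmic ranks. All these bounds are independent of $N$.

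As a consequence, stable volume integral equations on a cube, with asymptotically smooth convolution kernels and bounded coefficients of bounded QTT rank, have inverses of polylogarithmic rank, however rough the coefficients are. On $C^{1,\alpha}$ surfaces, invertible double-layer equations inherit the algebraic QTT rate of the parametrization, up to an arbitrarily small loss. Finally, we construct volume equations with the three-dimensional Laplace kernel whose forward ranks are polylogarithmic and whose inverse ranks are $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$.

## 1. Introduction

Consider an integral equation on a volume or a surface $\Omega$,

$$a(x)\sigma(x)+\int_\Omega b(x)K(x,y)c(y)\sigma(y)\,dy=f(x),\tag{IE}$$

and a discretization of it with $N$ unknowns,

$$A\sigma=f.\tag{LS}$$

Corona, Rahimian and Zorin [7] solve (LS) by storing $A$ and $A^{-1}$ in the QTT format. A matrix of QTT rank $r$ takes $O(r^2\log N)$ numbers, so bounded ranks give a direct solver with logarithmic memory. For volume equations, they bound the ranks of $A$ by combining translation invariance with the low rank of far-field blocks, the property behind the fast multipole method (FMM).

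For $A^{-1}$ they have no estimate. They report that forward and inverse ranks were comparable in all their experiments, and the solver depends on this. Low QTT rank alone cannot explain it, because ranks multiply under matrix products. An $m$-term Neumann series in a matrix of rank $r$ may have rank about $r^m$.

We show that the low rank of the far field removes this exponential growth. Up to polynomial factors, ranks then grow like the number of monomials in *commuting* variables.

### 1.1 Contributions and outline

Write $L=\log(1/\varepsilon)$. Section 2 attaches three numbers to a matrix: its QTT rank $r$, the dimension $n\le r$ of the span of its near-field blocks, and its far-field rank $k$. Suppose that $A$ is well conditioned and has $\varepsilon$-approximants for which these numbers are at most $r_\varepsilon,n_\varepsilon,k_\varepsilon$. Our main result, Theorem 3.2, gives the following bounds, uniformly in $N$.

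| Approximants of $A$ | QTT rank of $A^{-1}$ at accuracy $\varepsilon$ |
|---|---|
| $r_\varepsilon=O(\varepsilon^{-\gamma})$; $k_\varepsilon$ any function of $\varepsilon$ | $O(\varepsilon^{-\gamma'})$ for every $\gamma'>\gamma$ |
| $n_\varepsilon=O(L^p)$; $r_\varepsilon,k_\varepsilon=L^{O(1)}$ | $\exp(O(L^{p/(p+1)}))$ |
| $n_\varepsilon\le n$; $r_\varepsilon,k_\varepsilon=L^{O(1)}$ | $L^{O(n)}$ |

- **Equal rates.** In this class, $A$ and $A^{-1}$ have the same algebraic rank exponent (Corollary 3.3). The condition number affects only the constant.
- **Logarithmic setup.** Given the approximants of $A$, the inverse is computed in $O(R^3\log N)$ exact arithmetic operations, where $R$ is a bound of the form in the table.
- **Rough media and surfaces.** Section 4 applies the theorem to stable volume equations, including strongly singular ones, whose coefficients are only assumed bounded and of low QTT rank. It also treats double-layer equations on $C^{1,\alpha}$ surfaces.
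- **Sharpness.** Section 5 shows that the exponent $p/(p+1)$ is optimal, that the exponent in the last row must grow linearly with $n$, and that the far-field hypothesis cannot be dropped. For $p=1$ the worst case occurs for the Laplace volume kernel. In the spectral norm, inverse ranks are therefore not bounded by any polynomial in the forward ranks.

### 1.2 Scope and limitations

We use uniform trees and measure errors in the spectral norm, which controls the error for every right-hand side. For well-conditioned matrices, our upper bounds also hold for the relative Frobenius error used in practice. The lower bounds are proved only for the spectral norm.

Theorem 3.2 requires the *same* approximants to have low QTT rank and low far-field rank. We verify this for the operators of Section 4, but we do not prove that it follows from the two properties assumed separately.

The constants are large, and except in Corollary 4.3 they depend on the condition number. We do not analyze rounding errors or the alternating algorithms used in [7].

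### 1.3 Related work

#### 1.3.1 Tensor ranks of inverses

Tyrtyshnikov [20] showed that a matrix of tensor rank two can have an inverse of exact rank $\sqrt N$. Good bounds are known for special matrices: the discrete Laplacian [11], banded Toeplitz matrices [18], banded circulants [21], and matrices of Kronecker-sum type [22].

The closest general result we know is due to Kressner and Uschmajew [15]. For a positive definite operator of rank $r$ and condition number $\kappa$, they follow the ranks through Richardson iteration and obtain solution ranks $\varepsilon^{-O(\kappa\log(r+2))}$. They obtain logarithmic ranks under a commutativity assumption and ask for less restrictive conditions. Proposition 5.3 shows that algebraic growth does occur for general QTT inverses. Theorem 3.2 reduces it to polylogarithmic growth for matrices of bounded QTT rank and bounded far-field rank.

#### 1.3.2 Elliptic and integral equations

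QTT rank bounds for individual solutions have been derived from weighted analytic regularity [16] and from periodic homogenization with separated scales [12]. QTT solvers for scattering and for heterogeneous media are developed in [13, 10]. Theorem 4.2 concerns the whole solution operator and needs neither regularity nor scale separation.

Hierarchical-matrix approximability of inverses is proved in [4, 8]. Those results bound the rank of each far-field block. A QTT bound must instead control the linear span of all blocks, including those on the diagonal.

#### 1.3.3 Methods

Wiener-type lemmas for approximation classes are known when complexity is essentially additive under products, as bandwidth is [1, 9]. They do not apply to QTT rank, which is multiplicative.

Bounding dimensions by counting monomials in a Taylor expansion is a standard method for parametric equations [3, 6]. Arad, Kitaev, Landau and Vazirani [2] use commuting formal variables to bound the tensor rank of powers of a Hamiltonian. We borrow both ideas, together with a Schur complement identity. The new step is to make them applicable to dense hierarchical matrices, by projecting out a common far-field basis on a slightly finer level.

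## 2. Background: QTT ranks and hierarchical structure

### 2.1 Nomenclature

Throughout, $\|\cdot\|$ is the spectral norm, $0<\varepsilon\le1/10$, and $L=\log(1/\varepsilon)>2$. The letter $C$ denotes constants that may change from line to line. They never depend on $N$ or $\varepsilon$.

### 2.2 Trees and neighbors

The unknowns are organized in a tree of boxes with levels $0,\dots,d$, where level $0$ is the root. All boxes on a given level below $d$ have the same number of children, between $2$ and $q$. All leaves carry the same number of unknowns, at most $q$. Hence $d\le\log_2N$, and the ordering of children identifies the index sets of any two boxes on one level.

Each level carries a reflexive and symmetric *neighbor* relation $\sim$ with two properties.

- **(G1)** Every box has at most $\nu$ neighbors.
- **(G2)** If $B\sim B'\sim B''$ on level $\ell+s_0$, then the ancestors of $B$ and $B''$ on level $\ell$ are neighbors.

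We call $q,\nu,s_0$ the *tree constants*. For dyadic cubes in $\mathbb R^D$, with touching cubes as neighbors, $\nu=3^D$ and $s_0=1$.

More generally, suppose that the boxes on level $\ell$ lie in a metric space and have diameter at most $\theta^\ell$, with $\theta<1$. Call two boxes neighbors if their distance is at most $\theta^\ell$. Then (G2) holds once $3\theta^{s_0}\le1$, and (G1) is the usual sparsity condition of the FMM.

Induction on $i$ gives the following consequence of (G2).

- **(G3)** If two boxes on level $\ell+is_0$ are joined by at most $2^i$ steps between neighbors, their ancestors on level $\ell$ are neighbors.

### 2.3 Three ranks

For a matrix $Y$ and boxes $B,B'$ on one level, let $Y_{B,B'}$ be the corresponding block. The block is *near* if $B\sim B'$ and *far* otherwise.

**Definition 2.1.** Let $r_\ell(Y)$ be the dimension of the span of all blocks of $Y$ on level $\ell$.

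- The *QTT rank* is $r(Y)=\max_\ell r_\ell(Y)$.
- The *near-field dimension* $n(Y)$ is the largest dimension of the span of the near blocks on one level.
- The *far-field rank* $k(Y)$ is the largest matrix rank of a far block on any level.

We write $R_\varepsilon(Y)=\min\{r(\tilde Y):\|Y-\tilde Y\|\le\varepsilon\}$.

The number $r_\ell(Y)$ is the rank of the $\ell$-th unfolding matrix. Thus $Y$ has a tensor-train representation with exactly these ranks [17]. Each of $r_\ell,r,n,k$ is subadditive, and block multiplication gives

$$r_\ell(YY')\le r_\ell(Y)\,r_\ell(Y').\tag{1}$$

The rank of a vector, function or kernel is defined in the same way, through the span of its restrictions to boxes or to pairs of boxes. Inequality (1) also holds for pointwise products and matrix-vector products.

**Definition 2.2.** A matrix $A$ has *profile* $(n_\varepsilon,r_\varepsilon,k_\varepsilon)$ if for every $\varepsilon$ there is a matrix $\tilde A$ with

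$$\|A-\tilde A\|\le\varepsilon,\qquad n(\tilde A)\le n_\varepsilon,\qquad r(\tilde A)\le r_\varepsilon,\qquad k(\tilde A)\le k_\varepsilon .$$

We are interested in families of matrices, of unbounded size, that share one profile. The bound on $k$ is our version of the FMM-compressibility of [7].

## 3. QTT ranks of the inverse

### 3.1 Rank growth in a Neumann series

We will write a matrix as a sum of corrections $T_j$ of decreasing norm and increasing rank, and give $T_j$ the weight $t^j$. The next proposition bounds the ranks in the resulting Neumann series. It is purely algebraic.

**Proposition 3.1.** *Let $T(t)=\sum_{j=1}^Mt^jT_j$, and let $n_j,r_j,k_j$ be integers bounding $n(T_j),r(T_j),k(T_j)$. Write*

$$X(t)=(I-T(t))^{-1}=\sum_{m\ge0}t^mX_m .$$

*Let $0<x<1$ and $Z=\prod_{j=1}^M(1-x^j)^{-\nu^2n_j}$. Let $J\le M$ satisfy*

$$2\nu Z\sum_{J<j\le M}r_jx^j\le1,\tag{2}$$

*which always holds for $J=M$. Then on every level $\ell$,*

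$$\sum_{m=0}^Mr_\ell(X_m)\,x^m\le CM^CZ^2\Big(1+\sum_{j\le J}r_jk_j\Big)^2.\tag{3}$$

*Moreover, $k(X_m)\le CM^C(1+\sum_{j\le M}r_jk_j)$ for $m\le M$. The constant $C$ depends only on the tree constants.*

*Proof.* Fix $\ell$ and work with formal power series modulo $t^{M+1}$. For such a series put

$$|F|=\sum_{m\le M}r_\ell(F_m)x^m.$$

By (1), $|F+G|\le|F|+|G|$ and $|FG|\le|F||G|$.

Let $\ell'=\ell+s_0\lceil\log_2M\rceil$. If $\ell'>d$, the blocks on level $\ell$ have size at most $CM^C$, and both claims are trivial on this level. Assume $\ell'\le d$.

*Step 1: a common far-field basis.* For each $j\le J$, the far blocks of $T_j$ on level $\ell'$ are spanned by at most $r_j$ of them, and each of these has rank at most $k_j$. Hence there is a single subspace $U$, with

$$\dim U\le2\sum_{j\le J}r_jk_j,$$

that contains the ranges of all these far blocks and of their adjoints.

Let $P$ act on every box of level $\ell'$ as the orthogonal projector onto $U$, and let $Q=I-P$. For $j\le J$, all far blocks of $QT_j$ and $T_jQ$ on level $\ell'$ vanish.

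On level $\ell$, the matrices $P$ and $Q$ are block diagonal, each with one repeated block, say $P'$ and $Q'$. Thus $|Q|\le1$, and

$$w:=\operatorname{rank}P'\le q^{\ell'-\ell}\dim U\le CM^C\sum_{j\le J}r_jk_j .$$

*Step 2: the local series.* Put $H=\sum_{j\le J}t^jT_j$ and $G=(I-QH)^{-1}$. We claim that

$$|G|\le\nu Z.\tag{4}$$

Fix a box $B$ on level $\ell$ and list its neighbors as $B_1=B,B_2,\dots$. Let $H_B(t)$ be the $\nu\times\nu$ block matrix with blocks $(QH)_{B_a,B_b}$, padded with zeros if $B$ has fewer than $\nu$ neighbors.

Each coefficient of $G$ is a sum of products of at most $M$ factors $QT_j$. Each factor connects only neighbors on level $\ell'$. By (G3), a path that starts in $B$ and contributes to such a product never leaves the union of the $B_a$. Therefore the nonzero blocks in block row $B$ of $G$ are blocks of the first block row of $(I-H_B(t))^{-1}$.

The block $(QT_j)_{B_a,B_b}$ is zero unless $B_a\sim B_b$, again by (G3). If $B_a\sim B_b$, it equals $Q'$ times a near block of $T_j$. It therefore lies in a space of dimension at most $n_j$ that does not depend on $B$. So we can write

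$$H_B(t)=\sum_{j\le J}t^j\sum_{i=1}^{\nu^2n_j}\theta_{ji}(B)\,W_{ji},$$

where the matrices $W_{ji}$ do not depend on $B$ and the $\theta_{ji}(B)$ are scalars.

The $W_{ji}$ need not commute, but the scalars do. The coefficient of $t^m$ in $(I-H_B(t))^{-1}$ thus has the form

$$\sum_{\alpha:\ \sum_{j,i}j\alpha_{ji}=m}\theta(B)^\alpha\,W_\alpha,$$

with matrices $W_\alpha$ independent of $B$. All blocks of $G_m$ on level $\ell$ lie in the span of the blocks in the first block rows of these $W_\alpha$. Hence $r_\ell(G_m)$ is at most $\nu$ times the number of multi-indices $\alpha$ of weight $m$. The generating function of these numbers, evaluated at $x$, is at most $Z$. This proves (4).

The same argument gives $|(I-HQ)^{-1}|\le\nu Z$.

*Step 3: the remaining corrections.* Let $E=T-H$. By (2) and (4), $|GQE|\le1/2$. Since

$$(I-QT)^{-1}=\sum_{a\ge0}(GQE)^aG,$$

we get $|(I-QT)^{-1}|\le2\nu Z$. In the same way, $|(I-TQ)^{-1}|\le2\nu Z$.

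*Step 4: the far field.* In each power of $T$, insert $I=P+Q$ at both ends and between consecutive factors. Separate the term that contains only $Q$'s, and group the other terms by their first and last $P$. This gives

$$X=(I-QT)^{-1}Q+(I-QT)^{-1}\,PXP\,(I-TQ)^{-1}.\tag{5}$$

Every block of $PX_mP$ on level $\ell$ has the form $P'YP'$, so $r_\ell(PX_mP)\le w^2$. Consequently

$$|X|\le2\nu Z+4\nu^2Z^2(M+1)w^2,$$

which is (3).

For the last claim, take $J=M$, so that $(I-QT)^{-1}=G$. By Step 2, block row $B$ of each coefficient of $G$ is supported on the neighbors of $B$. The first term of (5) therefore has no nonzero far blocks on level $\ell$. Block row $B$ of each coefficient of $GP$ has rank at most $\nu w$. So every block of a coefficient of the second term has rank at most $(M+1)\nu w$. ∎

The product $Z$ stays bounded as $M\to\infty$ whenever $\sum_jn_jx^j$ *converges*. An estimate based on (1) alone would need $\sum_jr_jx^j$ to be *smaller than one*. This difference is what preserves the rank exponent.

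### 3.2 QTT matrix inversion

**Theorem 3.2.** *Let $A$ have profile $(n_\varepsilon,r_\varepsilon,k_\varepsilon)$ on a tree satisfying (G1) and (G2), and let $\|A\|,\|A^{-1}\|\le\kappa$.*

**(a)** *Suppose $r_\varepsilon\le C_0\varepsilon^{-\gamma}$ with $\gamma\ge0$, and let $\gamma'>\gamma$. Then $A^{-1}$ has a profile $(r'_\varepsilon,r'_\varepsilon,k'_\varepsilon)$ with*

$$r'_\varepsilon\le C\varepsilon^{-\gamma'}.$$

*The constant $C$ and the function $k'$ depend only on $C_0,\gamma,\gamma',\kappa$, the function $k$ and the tree constants.*

**(b)** *Suppose $n_\varepsilon\le C_0L^p$ with $p>0$, and $r_\varepsilon,k_\varepsilon\le L^{C_0}$. Then*

$$R_\varepsilon(A^{-1})\le\exp\big(CL^{p/(p+1)}\big),$$

*where $C$ depends only on $C_0,p,\kappa$ and the tree constants.*

**(c)** *Suppose $n_\varepsilon\le n$ for an integer $n\ge1$, and $r_\varepsilon,k_\varepsilon\le nL^{C_0}$. Then*

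$$R_\varepsilon(A^{-1})\le(\kappa L)^{Cn},$$

*where $C$ depends only on $C_0$ and the tree constants.*

*Proof.* Replace $A$ by $A/(2\kappa)$. This keeps the profile, and an $\varepsilon$-approximation of the new inverse gives one of the old. The singular values of $A$ now lie in $[\sqrt\lambda,1/2]$, where $\lambda=1/(4\kappa^4)\le1/4$.

*Step 1: a convergent series that is linear in $A$.* Normal equations would square the ranks, so we double the unknowns in each leaf instead. Define

$$\mathcal S[Y]=\begin{pmatrix}0&-Y^*\\Y&0\end{pmatrix},\qquad I_1=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad T^\circ=I_1+\mathcal S[A].$$

The map $\mathcal S$ preserves norms and at most doubles $n$, $r$ and $k$. The upper right block of $(I-T^\circ)^{-1}$ is $-A^{-1}$.

Let $\tau=1+\lambda/2\le9/8$ and $\Lambda=14/\lambda$. We claim that

$$\|(I-tT^\circ)^{-1}\|\le\Lambda\qquad\text{for }|t|\le\tau.\tag{6}$$

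By the singular value decomposition, $I-tT^\circ$ is unitarily similar to a direct sum of the matrices

$$\begin{pmatrix}1-t&ts\\-ts&1\end{pmatrix},$$

where $s$ runs over the singular values of $A$. Such a matrix has norm less than $3$ and determinant

$$1-t+t^2s^2=(1-\mu t)\big(1-(1-\mu)t\big),$$

where $\mu(1-\mu)=s^2$ and $\lambda\le\mu\le1/2$. The two factors have modulus at least $7/16$ and $\lambda/2$. The norm of the inverse of a $2\times2$ matrix is its norm divided by the modulus of its determinant, so (6) follows.

*Step 2: the approximate inverse.* Let $M$ be the least integer with $\Lambda^2\tau^{-M}\le\varepsilon$. Then $M\ge2$. Choose approximants $A_1,\dots,A_M$ from the profile, with accuracies $\varepsilon_j$ satisfying

$$\sum_{j=1}^M\varepsilon_j\tau^j\le\frac1{6\Lambda}.\tag{7}$$

Put $T_1=I_1+\mathcal S[A_1]$ and $T_j=\mathcal S[A_j-A_{j-1}]$ for $2\le j\le M$. For $|t|\le\tau$,

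$$\|T(t)-tT^\circ\|\le\sum_j\varepsilon_j(\tau^j+\tau^{j+1})\le\frac1{2\Lambda}.$$

By (6), $\|X(t)\|\le2\Lambda$ on this disc. Cauchy's estimate gives $\|X_m\|\le2\Lambda\tau^{-m}$. Also, $\|T(1)-T^\circ\|\le\varepsilon_M\le\tau^{-M}/(6\Lambda)$. Hence

$$\Big\|(I-T^\circ)^{-1}-\sum_{m\le M}X_m\Big\|\le2\Lambda^2\varepsilon_M+\frac{2\Lambda\tau^{-M}}{\tau-1}\le\Lambda^2\tau^{-M}\le\varepsilon .$$

Let $\tilde X$ be minus the upper right block of $\sum_{m\le M}X_m$. Then $\|A^{-1}-\tilde X\|\le\varepsilon$. Taking this block does not increase any of the ranks, so Proposition 3.1 gives

$$r(\tilde X)\le CM^Cx^{-M}Z^2\Big(1+\sum_{j\le J}r_jk_j\Big)^2.\tag{8}$$

It remains to choose the $\varepsilon_j$, $x$ and $J$.

*Case (a).* Choose $\delta>0$ with $(1+\delta)(\gamma+\delta)<\gamma'$, and put

$$\xi=\tau^{1+\delta},\qquad\varepsilon_j=\frac{1-\tau^{-\delta}}{6\Lambda}\,\xi^{-j},\qquad x=\xi^{-\gamma-\delta}.$$

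Then (7) holds, and we may take $n_j=r_j=\lceil C\xi^{\gamma j}\rceil$. The series $\sum_{j\ge1}r_jx^j$ converges. Therefore

$$\log Z\le\frac{\nu^2}{1-x}\sum_{j\ge1}r_jx^j\le C,$$

independently of $M$. It follows that (2) holds with $J=\min(M,J_0)$ for a constant $J_0$. The last factor in (8) is then bounded by a constant, and

$$r(\tilde X)\le CM^C\tau^{M(1+\delta)(\gamma+\delta)}\le C\varepsilon^{-\gamma'}.$$

The last claim of Proposition 3.1 bounds $k(\tilde X)$ in terms of $\varepsilon$ and the stated data.

*Case (b).* For all $j$ with $2^i\le j<2^{i+1}$, use one and the same approximant, with accuracy

$$\varepsilon_j=\frac{1-\tau^{-1}}{6\Lambda}\,\tau^{-2^{i+2}}.$$

Since $2^{i+2}>2j$, condition (7) holds. We have $T_j=0$ unless $j$ is a power of two. For those $j$ we have $n_j\le Cj^p$ and $r_j,k_j\le CM^C$.

Take $J=M$ and $x=e^{-\beta}$, and let $\phi(u)=-u^p\log(1-e^{-u})$. Then

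$$\log Z\le C\beta^{-p}\sum_{i\ge0}\phi(2^i\beta)\le C\beta^{-p},$$

because $\phi(u)\le C\min(u^{p/2},u^{-1})$. So (8) gives

$$r(\tilde X)\le CM^C\exp(\beta M+C\beta^{-p}).$$

Choose $\beta=M^{-1/(p+1)}$ and use $M\le CL$.

*Case (c).* Use a single approximant $A_1=\dots=A_M$, with accuracy $1/(6\Lambda M\tau^M)$. Only $T_1$ is nonzero, and $n_1\le2n+1$.

Take $J=M$ and $x=1-1/M$. Then $x^{-M}\le4$ and $Z\le M^{\nu^2(2n+1)}$. Finally, $M\le(\kappa L)^C$ and $r_1,k_1\le n(\kappa L)^C$, so (8) gives the claim. ∎

Consider a family of matrices with common tree constants. Define its *rank exponent* as the infimum of all $\gamma\ge0$ for which the family has a common profile with $r_\varepsilon=O(\varepsilon^{-\gamma})$.

**Corollary 3.3 (Wiener lemma).** *If the matrices in a family and their inverses are uniformly bounded, then the two families have the same rank exponent.*

*Proof.* Apply Theorem 3.2(a) to each of the two families. ∎

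**Computational complexity.** Given the QTT cores of $A_1,\dots,A_M$, compute

$$X_0=I,\qquad X_m=\sum_{j=1}^mT_jX_{m-j}\quad(m\le M),$$

and reduce each $X_m$ to its exact ranks. Reducing a representation of rank $R$ takes $O(dR^3)$ operations [17].

Let $S$ be the right-hand side of (3), so that $r(X_m)\le Sx^{-m}$. Before reduction, $X_m$ is represented with rank at most $Sx^{-m}\sum_jr_jx^j$. In each of the three cases this obeys a bound $R$ of the form stated in Theorem 3.2, and factors polynomial in $M$ can be absorbed into $R$. The inverse is therefore computed in $O(R^3\log N)$ exact arithmetic operations and stored in $O(R^2\log N)$ numbers.

## 4. QTT ranks of inverse integral operators

### 4.1 Volume integral equations

Let $h=2^{-d}$. We use the grid $h\mathbb Z^D\cap[0,1)^D$ with its dyadic tree and a fixed number of unknowns per point. The discretization of (IE) is

$$A=a+bKc,$$

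where $a,b,c$ act by pointwise multiplication and may be matrix-valued.

We assume that $\|K\|\le C_0$ and $K_{xy}=h^DG(x-y)$, where $G$ is *asymptotically smooth*:

$$|\partial^\alpha G(z)|\le C_0^{|\alpha|+1}\alpha!\,|z|^{-D-|\alpha|}\qquad\text{for all }\alpha\text{ and }C_0h\le|z|_\infty\le2.\tag{9}$$

The function $G$ may depend on $h$. This covers the Laplace kernel with punctured or locally corrected trapezoidal rules. It also allows strongly singular kernels.

**Lemma 4.1.** *The matrix $K$ has the profile $(3^D,\,CL^{4D},\,CL^{2D})$.*

This is a version of the forward bound of [7] that holds in the spectral norm, uniformly in $N$. It is proved in Appendix A.

**Theorem 4.2.** *Let $K$ be as above. Suppose that $a,b,c$ are bounded by $C_0$, and that for every $\varepsilon$ each is within $\varepsilon$, in the maximum norm, of a grid function of QTT rank at most $\rho_\varepsilon$. If $\|A^{-1}\|\le\kappa$ with $\kappa\ge1$, then*

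$$R_\varepsilon(A^{-1})\le\begin{cases}C\varepsilon^{-\gamma'}&\text{if }\rho_\varepsilon\le C_0\varepsilon^{-\gamma}\text{ and }\gamma'>\gamma\ge0,\\[2pt]\exp(CL^{p/(p+1)})&\text{if }\rho_\varepsilon\le C_0L^p\text{ with }p>0,\\[2pt](\kappa L)^{C\rho}&\text{if }\rho_\varepsilon\le\rho\text{ with }\rho\ge1 .\end{cases}$$

*Proof.* Forming $bKc$ would multiply the ranks of $b$ and $c$. We use instead the larger matrix

$$\hat A=\begin{pmatrix}a&b&0\\0&I&-K\\-c&0&I\end{pmatrix},$$

with the extra index attached to the leaves. Block elimination shows that the upper left block of $\hat A^{-1}$ is $A^{-1}$, and that $\|\hat A\|,\|\hat A^{-1}\|\le C\kappa$.

Approximate each of $a,b,c,K$ within $\varepsilon/4$. Multiplication operators have no far field, so $\hat A$ has a profile with

$$n_\varepsilon\le3\rho_{\varepsilon/4}+3^D+1,\qquad r_\varepsilon\le3\rho_{\varepsilon/4}+CL^{4D},\qquad k_\varepsilon\le CL^{2D}.$$

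Now apply Theorem 3.2. ∎

The last case includes trigonometric polynomials with a bounded number of arbitrary frequencies. It also includes indicators of dyadic self-similar prefractals of any depth, obtained by keeping the same children of every retained box. Finite sums and products of these are covered too.

A strongly singular example is the Lippmann–Schwinger equation of conductivity. Let $K$ be the piecewise constant Galerkin matrix of the orthogonal projector onto gradient fields in $L^2(\mathbb R^3)^3$. Take $a=b=I$, and let $I+c$ be the conductivity, scaled to lie between $\eta I$ and $I$. Then $\|Kc\|\le1-\eta$, so the theorem applies with $\kappa=1/\eta$.

For weakly singular equations of the second kind, the last two cases need no bound on $A^{-1}$. Let $\Pi^0_\ell$ denote averaging over the boxes of level $\ell$.

**Corollary 4.3.** *In the second or third case of Theorem 4.2, replace the bound on $A^{-1}$ by the following assumptions: $A$ is invertible, $\|a^{-1}\|\le C_0$, and $\|K-\Pi^0_\ell K\Pi^0_\ell\|\le C_02^{-\ell}$ for all $\ell\le d$. Then $A^{-1}$ is within $\varepsilon\|A^{-1}\|$ of a matrix of QTT rank at most $\exp(CL^{p/(p+1)})$ or $L^{C\rho}$, respectively. Here $C$ does not depend on $\|A^{-1}\|$.*

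By the Schur test, the condition on $K$ holds for the three-dimensional Laplace kernel with the punctured trapezoidal rule.

*Proof.* Choose a constant level $\ell_0$ such that $K_0=\Pi^0_{\ell_0}K\Pi^0_{\ell_0}$ satisfies $\|b(K-K_0)c\|\le1/(2C_0)$. If $d<\ell_0$, the size of $A$ is bounded and there is nothing to prove.

The matrix $Y=(a+b(K-K_0)c)^{-1}$ has norm at most $2C_0$. Since $n(K_0),r(K_0),k(K_0)\le C$, the proof of Theorem 4.2 applies to $Y$. Two applications of the resolvent identity give

$$A^{-1}=Y+Yb\,W\,cY,\qquad W=K_0cA^{-1}bK_0-K_0 .$$

The matrix $W$ is constant on each pair of boxes of level $\ell_0$, so $r(W)\le C$. Also $\|W\|\le C\|A^{-1}\|$, because $\|A^{-1}\|\ge1/C$. Replace $Y$, $b$ and $c$ by approximations with error $\varepsilon/C$, and use (1). ∎

### 4.2 Boundary integral equations in complex geometries

Corona et al. expect the ranks of boundary integral operators to reflect the complexity of the surface. We measure that complexity by the QTT ranks of a parametrization.

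Let $\Gamma_0$ be a finite union of unit squares of the lattice $\mathbb Z^3$, called faces, such as the surfaces of several cubes. The faces are the children of the root and are refined dyadically. Squares that touch are neighbors, so (G1) and (G2) hold with $s_0=1$.

Let $\Phi$ be a bi-Lipschitz map of $\Gamma_0$ onto a closed surface $\Gamma$ of class $C^{1,\alpha}$, where $0<\alpha\le1$. Order the two coordinates on each face so that $\partial_1\Phi\times\partial_2\Phi$ points outward. Pulled back to $L^2(\Gamma_0)$, the double-layer operator $\mathcal D$ has the kernel

$$\mathcal D(u,v)=\frac{(\Phi(u)-\Phi(v))\cdot(\partial_1\Phi\times\partial_2\Phi)(v)}{4\pi|\Phi(u)-\Phi(v)|^3},\qquad|\mathcal D(u,v)|\le C|u-v|^{\alpha-2}.$$

Let $\mathcal N$ be an operator whose kernel is constant on each pair of faces. It may be zero, or it may serve to remove a null space. For a constant $a\ne0$, let $A$ be the Galerkin matrix of $aI+\mathcal D+\mathcal N$ in the orthonormal basis of piecewise constants on level $d$.

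**Theorem 4.4.** *Assume that $aI+\mathcal D+\mathcal N$ is invertible on $L^2(\Gamma_0)$. Assume that for every $\varepsilon$ there is a Lipschitz map $\tilde\Phi$ with $\operatorname{Lip}(\Phi-\tilde\Phi)\le\varepsilon$ and $r(\tilde\Phi)\le C_0\varepsilon^{-\gamma}$. Then for every $\gamma'>\gamma$, all sufficiently large $d$ and all $\varepsilon$,*

$$R_\varepsilon(A)+R_\varepsilon(A^{-1})\le C\varepsilon^{-\gamma'}.$$

*Proof.* Since $\mathcal D+\mathcal N$ is compact, $A$ and $A^{-1}$ are uniformly bounded for large $d$ [14]. By Theorem 3.2(a), it suffices to construct, for every $\gamma''>\gamma$, a profile of $A$ that is independent of $d$ and has $r_\varepsilon\le C\varepsilon^{-\gamma''}$. Galerkin projection increases neither errors nor ranks, so we approximate the kernel $\mathcal D$.

*Step 1: splitting by levels.* Let $\chi_\ell(u,v)$ be the indicator that the boxes of $u$ and $v$ are neighbors on level $\ell-1$ but not on level $\ell$. On its support, $|u-v|$ is comparable to $2^{-\ell}$.

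The blocks of $\chi_\ell$ on level $\ell$ and finer levels are constant. On a coarser level, a block is either zero or determined by the relative position of two touching squares. Hence $r(\chi_\ell)\le C$.

By the Schur test, the operator with kernel $\sum_{\ell\le\ell_0}\chi_\ell\mathcal D$ is within $C2^{-\alpha\ell_0}$ of $\mathcal D$. So $\ell_0=O(L)$ levels suffice.

*Step 2: one level.* Put $z=\eta2^\ell\chi_\ell\,(\Phi(u)-\Phi(v))$, where the constant $\eta$ is small enough that $|z|\le1$. Define

$$f=(\chi_\ell,\,z,\,\partial_1\Phi(v),\,\partial_2\Phi(v)),\qquad P(f)=z\cdot(\partial_1\Phi\times\partial_2\Phi),\qquad S(f)=\chi_\ell-z\cdot z.$$

Since $\Phi$ is bi-Lipschitz, $0\le S(f)\le\theta$ for some $\theta<1$ independent of $\ell$. Moreover,

$$\chi_\ell\mathcal D=\frac{\eta^24^\ell}{4\pi}F,\qquad F=P(f)(1-S(f))^{-3/2}.$$

Fix $\tau>1$ with $\tau\theta<1$. Choose $\delta>0$ with $(1+\delta)(\gamma+\delta)<\gamma''$, and put $\xi=\tau^{1+\delta}$.

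For $j\ge0$, define $f_j$ like $f$, using an approximation of $\Phi$ with Lipschitz error $\eta_1\xi^{-j}$. Then $|f-f_j|\le C\eta_1\xi^{-j}$ almost everywhere. Set

$$f(t)=f_0+\sum_{j=1}^Mt^j(f_j-f_{j-1}),\qquad F(t)=P(f(t))\big(1-tS(f(t))\big)^{-3/2}.$$

If the constant $\eta_1$ is small enough, $F(t)$ is holomorphic and uniformly bounded for $|t|\le\tau$. Let $\tilde F$ be its Taylor polynomial of degree $M$, evaluated at $t=1$. Then $|F-\tilde F|\le C\tau^{-M}$, and $\tilde F$ vanishes off the support of $\chi_\ell$. By the Schur test, the resulting operator error is at most $C\tau^{-M}$.

On any given level, the blocks of the components of $f_0$ lie in the span of $\rho_0\le C$ fixed functions. Those of $f_j-f_{j-1}$ lie in the span of $\rho_j\le C\xi^{\gamma j}$ fixed functions, to which we give weight $j$.

The blocks of $\tilde F$ are combinations of monomials in these functions. Each monomial has degree at most $CM$ in the first group and total weight at most $M$ in the others. With $x=\xi^{-\gamma-\delta}$, counting them gives

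$$r(\tilde F)\le(CM)^{\rho_0}\,x^{-M}\prod_{j\ge1}(1-x^j)^{-\rho_j}\le CM^Cx^{-M}.$$

*Step 3: summation.* Choose $\tau^{-M}$ comparable to $\varepsilon/\ell_0$ and sum over $\ell\le\ell_0$. This gives error $C\varepsilon$ and rank at most $C\varepsilon^{-\gamma''}$.

On a far block every $\chi_\ell$ is constant. The approximate kernel is then a polynomial of degree $O(M)$ in $O(M)$ functions of $u$ alone or of $v$ alone. Its rank as an operator is therefore bounded in terms of $\varepsilon$. The terms $aI$ and $\mathcal N$ add only constants to the ranks. ∎

**Remark 4.5.** If $\Phi$ is of class $C^s$ on each closed face, with $s>1$, one can take $\gamma=1/(s-1)$. Indeed, continuous piecewise polynomial interpolation on a dyadic mesh of width $H$ has Lipschitz error $O(H^{s-1})$. Its restrictions to squares of side $S$ span a space of dimension at most $C\min(S^{-2},1+S^2/H^2)\le C/H$.

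## 5. Lower bounds

Throughout this section, $\mathrm e(t)=\exp(2\pi it)$.

### 5.1 The Laplace volume kernel

Let $K$ be the punctured trapezoidal discretization of the kernel $1/(4\pi|x-y|)$ on $\Omega=[0,1]^3$. By the Schur test, $\|K\|\le1/2$ on fine grids.

**Theorem 5.1.** *For every sufficiently small $\varepsilon$ there is a real trigonometric polynomial $c$, with $|c|\le1$, such that $A=I+Kc$ has the following properties on all sufficiently fine grids.*

1. *$\|A\|\le2$ and $\|A^{-1}\|\le2$.*
2. *For every $\eta\le1/10$, the function $c$ is uniformly within $\eta$ of a function of QTT rank at most $2\lceil\log_2(1/\eta)\rceil$. Hence $R_\eta(A)\le C\log^{13}(1/\eta)$.*
3. *$R_\varepsilon(A^{-1})\ge\exp(\sqrt L/C)$.*

*The constant $C$ is absolute.*

Theorem 4.2, with $p=1$, gives the matching upper bound $\exp(C\sqrt L)$. The idea of the construction is that about $s$ frequencies in $c$ create about $2^s$ frequencies in a solution, each with amplitude at least $2^{-O(s^2)}$.

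*Proof.* Let $s=\lfloor(\log_2(1/\varepsilon)/10)^{1/2}\rfloor$, which we may assume large. Put $W=2^s$ and $\omega=W^2+W$, and define

$$c(x)=-\sum_{i=1}^{s-1}2^{-i}\cos(2\pi2^i\omega x_1).$$

Property 1 follows from $\|Kc\|\le1/2$. Property 2 follows by truncating the sum and using Lemma 4.1.

For property 3, let

$$g(x)=\prod_{i=1}^3\sin^{6s}(\pi x_i)=\sum_{|k|_\infty\le3s}\hat g_k\,\mathrm e(k\cdot x),\qquad f(x)=\mathrm e(\omega x_1)g(x).$$

Then $\sum_k|\hat g_k|=1$, $\hat g_0\ge(6s+1)^{-3}$ and $r(f)\le(6s+1)^3$.

*Step 1: Fourier coefficients.* For odd $n\in\mathbb Z$ and $\zeta\in\mathbb C^3$ with $|\zeta|\le\omega/4$, put

$$\mu_n(\zeta)=4\pi^2\big((n\omega+\zeta_1)^2+\zeta_2^2+\zeta_3^2\big).$$

Then $|\mu_n(\zeta)|\ge n^2\omega^2$. Define $u_n(\zeta)$ and $v_n(\zeta)$ by

$$u_n=\delta_{n,1}+v_n,\qquad v_n=\frac1{\mu_n}\sum_{i=1}^{s-1}2^{-i-1}\big(u_{n-2^i}+u_{n+2^i}\big).$$

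This system is solved by a Neumann series in $\ell^1$ with ratio at most $\omega^{-2}$. The solution is holomorphic in $\zeta$, and

$$\sum_nn^2\omega^2|v_n|\le\sum_n|u_n|\le2.\tag{10}$$

At $\zeta=0$, all terms of the series are nonnegative. If $n$ is odd and $1\le n<W$, the binary digits of $n-1$ give an increasing path from $1$ to $n$ with at most $s-1$ steps. Each step contributes a factor of at least $2^{-s}/(4\pi^2W^2\omega^2)\ge2^{-7s-8}$. Hence

$$u_n(0)\ge2^{-8s^2}\qquad(n\text{ odd},\ 1\le n<W).\tag{11}$$

*Step 2: an almost exact solution.* Define

$$v(x)=\sum_{k,n}\hat g_k\,v_n(k)\,\mathrm e(n\omega x_1+k\cdot x),\qquad u=f+v.$$

By (10), $v$ is of class $C^2$. By construction, $\Delta v=cu$.

Let $\mathcal K$ be the continuous volume potential on $\Omega$. By Green's formula, the function

$$u+\mathcal K(cu)-f=v+\mathcal K\Delta v$$

is the difference of the single-layer potential of $\partial_nv$ and the double-layer potential of $v$ on $\partial\Omega$. Since $\Omega$ is convex, this function is bounded by $C\max_{\partial\Omega}(|v|+|\nabla v|)$.

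Fix $x\in\partial\Omega$. The value $v(x)$ and each component of $\nabla v(x)$ have the form $\sum_k\hat g_k\mathrm e(k\cdot x)F(k)$. By (10), $F$ is holomorphic and bounded by an absolute constant on $|\zeta|\le\omega/4$.

All derivatives of $g$ of order less than $6s$ vanish at $x$. So this sum is zero when $F$ is a polynomial of degree less than $6s$. Subtracting the Taylor polynomial of $F$ and using $|k|\le3\sqrt3\,s$, we obtain

$$|v(x)|+|\nabla v(x)|\le C(21s/\omega)^{6s}\le2^{-11s^2}.$$

For fixed $s$, the quadrature $K(cu)$ converges uniformly to $\mathcal K(cu)$ as $h\to0$. Let $\|\cdot\|_h$ be the root mean square norm on the grid. On fine grids we then have $\|Au-f\|_h\le2^{-10s^2}$.

Now suppose $\|X-A^{-1}\|\le\varepsilon\le2^{-10s^2}$. Since $\|f\|_h\le1$ and $\|A^{-1}\|\le2$,

$$\|Xf-u\|_h\le3\cdot2^{-10s^2}.\tag{12}$$

*Step 3: the rank on level $2s$.* For a grid function $w$, an odd $j\in[1,W)$ and a grid point $y\in[0,W^{-2})^3$, let

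$$w^{(j)}(y)=W^{-6}\sum_{m\in\{0,\dots,W^2-1\}^3}\mathrm e(-jm_1/W)\,w(y+m/W^2).$$

For odd $j,j'\in[1,W)$, let $\mathcal M(w)_{jj'}$ be the mean of $\mathrm e(-j'\omega y_1)w^{(j)}(y)$ over those $y$ with $y_1<1/\omega$.

Each $w^{(j)}$ is a combination of the blocks of $w$ on level $2s$. So the $(W/2)\times(W/2)$ matrix $\mathcal M(w)$ has rank at most $r(w)$. Each entry is a mean, with unimodular weights, of $w$ over at least half of the grid. So $\|\mathcal M(w)\|\le W\|w\|_h$.

We have $n\omega\equiv nW\pmod{W^2}$ and $3s<W$. The sum defining $u^{(j)}$ therefore keeps exactly the modes with $k=0$ and $n\equiv j\pmod W$:

$$u^{(j)}(y)=\hat g_0\sum_{n\equiv j\ (\mathrm{mod}\ W)}u_n(0)\,\mathrm e(n\omega y_1).$$

The functions $\mathrm e(n\omega y_1)$ are orthogonal on $[0,1/\omega]$. As $h\to0$, the matrix $\mathcal M(u)$ thus tends to the diagonal matrix with entries $\hat g_0u_j(0)$. By (11), these are at least $(6s+1)^{-3}2^{-8s^2}$.

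By (12), $\|\mathcal M(Xf)-\mathcal M(u)\|\le3W2^{-10s^2}$, which is much smaller. So $\mathcal M(Xf)$ is invertible on fine grids. We conclude that

$$r(X)\,(6s+1)^3\ge r(Xf)\ge2^{s-1},$$

which gives property 3. ∎

### 5.2 The exponents in Theorem 3.2

**Proposition 5.2.** *The following hold for diagonal matrices on binary trees with $\|A\|,\|A^{-1}\|\le2$.*

**(i)** *Fix $p>0$. There is a family with a common profile satisfying $n_\varepsilon,r_\varepsilon\le CL^p$ and $k_\varepsilon=0$ such that, for every small $\varepsilon$, some member has $R_\varepsilon(A^{-1})\ge\exp(L^{p/(p+1)}/C)$.*

**(ii)** *Fix $n\ge1$. For every small $\varepsilon$ there is a matrix with $r(A)\le n+1$ and $R_\varepsilon(A^{-1})\ge\big(L/(2n\log2n)\big)^n$.*

*Proof.* Let $\mathbb G$ be a finite abelian group whose order is a power of two. Index the unknowns by $(x,y)\in\mathbb G^2$, where $x$ labels a box on the middle level. Given characters $\psi_i$ and weights $a_i>0$ with $\sum_ia_i\le1/2$, let $A$ have the diagonal entries

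$$1-\sum_ia_i\psi_i(x-y).$$

The characters used below are products of functions of single binary digits, so each term has QTT rank one.

Viewed as a matrix in $(x,y)$, the diagonal of $A^{-1}$ is a convolution on $\mathbb G$. By the geometric series, its eigenvalue at the character $\prod_i\psi_i^{\alpha_i}$ is at least $|\mathbb G|\prod_ia_i^{\alpha_i}$.

If $\|X-A^{-1}\|\le\varepsilon$, the diagonal of $X$, viewed in the same way, differs from this convolution by at most $|\mathbb G|\varepsilon$ in norm. Its matrix rank is at most $r(X)$. Hence $r(X)\ge|\mathbb G|$ whenever every character has a representation with $\prod_ia_i^{\alpha_i}>\varepsilon$.

For (i), take $\mathbb G=(\mathbb Z/2)^s$ with its coordinate characters. Let $a_i$ be proportional to $\exp(-i^{1/p})$, normalized by $\sum_{i\ge1}a_i=1/2$. Truncating the sum gives the stated profile, uniformly in $s$. Since $\prod_{i\le s}a_i\ge\exp(-Cs^{1+1/p})$, we may take $s\ge L^{p/(p+1)}/C$.

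For (ii), take $\mathbb G=(\mathbb Z/2^s)^n$, $\psi_i(x)=\mathrm e(x_i/2^s)$ and $a_i=1/(2n)$. The condition holds if $2^sn\log2n<L$. Choose the largest such $s$. ∎

### 5.3 The far-field hypothesis

**Proposition 5.3.** *For every $\gamma>0$ there is a family of matrices on binary trees of even depth $d$, with $r(A)\le5$ and with $A$ and $A^{-1}$ uniformly bounded, such that $R_\varepsilon(A^{-1})\ge\varepsilon^{-\gamma}/C$ whenever $d\ge CL$.*

*Proof.* Let $S$ be the permutation matrix that shifts the $d$ binary digits of an index cyclically. Then $r(S)\le4$. Put $A=I-\theta S$ with $0<\theta<1$.

Use the inner product $\langle Y,Y'\rangle=\operatorname{tr}(Y'^*Y)/N$. For $m\le d/2$, the matrix $S^m$ exchanges $m$ digits between the two halves of the index, up to permutations within each half. Its normalized middle unfolding therefore has $4^m$ nonzero singular values, all equal to $2^{-m}$. It follows that, for every $X$,

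$$|\langle X,S^m\rangle|\le2^{-m}\sqrt{r(X)}\,\|X\|.$$

On the other hand, $A^{-1}=\sum_j\theta^jS^j$ is a sum of entrywise nonnegative matrices, so $\langle A^{-1},S^m\rangle\ge\theta^m$.

Let $m$ be the largest integer with $\theta^m\ge2\varepsilon$. If $\|X-A^{-1}\|\le\varepsilon$, then $\sqrt{r(X)}\ge\varepsilon2^m/C$. Hence

$$r(X)\ge\varepsilon^{\,2-2/\log_2(1/\theta)}/C.$$

Take $\theta$ close enough to one. ∎

## 6. Conclusions

For well-conditioned matrices whose QTT approximants also have bounded far-field ranks, the observation of Corona, Rahimian and Zorin is correct at the level of exponents: a matrix and its inverse are compressible at the same algebraic rate, independently of $N$. The only geometric input is the pair of conditions (G1) and (G2).

On the polylogarithmic scale the observation can fail in the spectral norm, even for the Laplace kernel. What decides the worst case there is the dimension of the span of the near-field blocks. A bounded dimension gives polylogarithmic inverse ranks, while dimension $L^p$ gives $\exp(\Theta(L^{p/(p+1)}))$.

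Two questions remain open. The first is whether the QTT and far-field approximations can be assumed separately in Theorem 3.2(a). The second is whether Theorem 4.4 extends to stable discretizations on Lipschitz surfaces, where every level contributes to the operator norm.

## Appendix A. Proof of Lemma 4.1

The construction is a variant of standard multiscale approximations of singular integrals [5]. Summing the errors over all levels would lose a factor $\log N$. We avoid this with the Cotlar–Stein lemma [19]: if $\|E_i^*E_j\|$ and $\|E_iE_j^*\|$ are at most $\beta(i-j)^2$, then $\|\sum_iE_i\|\le\sum_{i\in\mathbb Z}\beta(i)$.

**The approximant.** Fix a smooth function $\varphi$ that equals $1$ for $|z|_\infty\le2$, vanishes for $|z|_\infty\ge4$, and satisfies $|\partial^\alpha\varphi|\le C^{|\alpha|+1}(\alpha!)^2$.

Let $p\ge2$ be an integer. Choose $s$ with $C_1p\le2^s<2C_1p$, where $C_1$ is a large constant, and put $d'=d-s$. If $d'<2$, then $K$ has size $O(p^D)$ and we take $\tilde K=K$.

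Otherwise, for $2\le\ell\le d'$ put

$$G_\ell(z)=\big(\varphi(2^{\ell-1}z)-\varphi(2^\ell z)\big)G(z).$$

This function vanishes unless $2\cdot2^{-\ell}<|z|_\infty<8\cdot2^{-\ell}$. By (9),

$$|\partial^\alpha G_\ell|\le C^{|\alpha|+1}(\alpha!)^2\,2^{\ell(D+|\alpha|)}.\tag{13}$$

Let $K_\ell$ be convolution with $h^DG_\ell$ on the infinite grid $h\mathbb Z^D$, so that $\|K_\ell\|\le C$. On the unit cube,

$$K=K_{\rm loc}+\sum_{\ell=2}^{d'}K_\ell,$$

where $K_{\rm loc}$ is translation invariant and vanishes for $|x-y|_\infty\ge4\cdot2^{-d'}$.

Let $\Pi_\ell$ be the orthogonal projector onto grid functions that are polynomials of degree less than $p$ in each variable on every dyadic cube of side $2^{-\ell-s}$. We call these cubes the cells of $\Pi_\ell$. Define $\tilde K$ as the restriction to the unit cube of

$$K_{\rm loc}+\sum_{\ell=2}^{d'}\Pi_\ell K_\ell\Pi_\ell.$$

**Ranks.** Consider a near block on level $m$. The terms with $\ell\le m$ vanish on it, because $K_\ell$ vanishes on near blocks of level $\ell$. The remaining terms commute with translations by $2^{-m}\mathbb Z^D$. So the block depends only on the offset of the two boxes, and $n(\tilde K)\le3^D$.

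Now consider a far block on level $m\le d'-2$. The term $K_{\rm loc}$ and the terms with $\ell\ge m+3$ vanish on it. The other terms are polynomials, of degree less than $p$ in each variable, on pairs of cubes of side $2^{-m-2-s}$. Their row and column spaces lie in one fixed space of dimension $O((2^sp)^D)=O(p^{2D})$.

On levels $m>d'-2$, the blocks have size $O(p^D)$. Altogether,

$$k(\tilde K)\le Cp^{2D},\qquad r(\tilde K)\le Cp^{4D}.$$

**Error on one level.** Let $E_\ell=K_\ell-\Pi_\ell K_\ell\Pi_\ell$. By (13), Taylor expansion in $x$ on a cell approximates $G_\ell(x-y)$ by a polynomial of degree less than $p$, with error at most

$$C2^{\ell D}(Cp2^{-s})^p\le C2^{\ell D}2^{-p},$$

provided $C_1$ is large enough. The Schur test gives $\|(I-\Pi_\ell)K_\ell\|\le C2^{-p}$, and likewise for $K_\ell^*$. Hence $\|E_\ell\|\le C2^{-p}$.

**Almost orthogonality.** Let $\ell\le\ell'$ and $\delta=2^{\ell-\ell'}$. We claim that

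$$\|E_{\ell'}^*E_\ell\|+\|E_{\ell'}E_\ell^*\|\le Cp^C2^{-p}\delta^{1/2}.\tag{14}$$

The adjoints have the same form as the $E_\ell$, so it suffices to treat the first term. If $\delta\ge p^{-C_2}$, where $C_2$ is a large constant, (14) follows from the bound on one level. Assume $\delta<p^{-C_2}$.

The operator $E_{\ell'}^*$ connects points at distance at most $10\cdot2^{-\ell'}$. It annihilates constants, because convolutions map constants to constants and $\Pi_{\ell'}$ fixes them. For a cube $B$ of level $\ell'$, let $B^+$ be the concentric cube with $21$ times its side. Then

$$\|E_{\ell'}^*f\|^2\le C4^{-p}\operatorname{osc}(f),\qquad\operatorname{osc}(f):=\sum_B\min_{\text{constant }z}\|f-z\|^2_{\ell^2(B^+)}.\tag{15}$$

Now $E_\ell g=K_\ell g-f$, where $f$ lies in the range of $\Pi_\ell$ and $\|f\|\le C\|g\|$. By (13) with $|\alpha|=1$,

$$\operatorname{osc}(K_\ell g)\le C\delta^2\|g\|^2.$$

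On a cell of side $S=2^{-\ell-s}$, Markov's inequality gives $|\nabla f|\le Cp^2S^{-1}\max|f|$. The cell has at least $1/\delta>p^{C_2}$ grid points per side. So $|f|\ge\frac12\max|f|$ on a proportion at least $p^{-2D}/C$ of its grid points. Consequently, $\max|f|$ is at most $Cp^D$ times the root mean square of $f$ on the cell.

The cubes $B^+$ that lie inside one cell therefore contribute at most $Cp^C\delta^2\|f\|^2$ to $\operatorname{osc}(f)$. The other cubes cover a proportion $O(2^s\delta)$ of each cell, with bounded overlap. They contribute at most $Cp^C\delta\|f\|^2$.

Thus $\operatorname{osc}(E_\ell g)\le Cp^C\delta\|g\|^2$, and (15) gives (14). By the Cotlar–Stein lemma,

$$\|K-\tilde K\|\le Cp^C2^{-p/2}.$$

This is at most $\varepsilon$ for some $p=O(L)$. ∎

## References

[1] J. M. Almira and U. Luther. Inverse closedness of approximation algebras. *J. Math. Anal. Appl.* 314 (2006).

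[2] I. Arad, A. Kitaev, Z. Landau and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.

[3] M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.* 86 (2017).

[4] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95 (2003).

[5] G. Beylkin, R. Coifman and V. Rokhlin. Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* 44 (1991).

[6] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36 (2016).

[7] E. Corona, A. Rahimian and D. Zorin. A Tensor-Train accelerated solver for integral equations in complex geometries. *J. Comput. Phys.* 334 (2017). arXiv:1511.06029.

[8] M. Faustmann, J. M. Melenk and D. Praetorius. Existence of $\mathcal H$-matrix approximants to the inverses of BEM matrices: the simple-layer operator. arXiv:1311.5028.

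[9] K. Gröchenig and A. Klotz. Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. *Constr. Approx.* 32 (2010).

[10] M. Josien, A. El Hachimi and I. Ramière. Stable full-field simulation of a multiscale elliptic equation by means of Quantized Tensor Trains. arXiv:2605.21709.

[11] V. Kazeev and B. Khoromskij. Low-rank explicit QTT representation of the Laplace operator and its inverse. *SIAM J. Matrix Anal. Appl.* 33 (2012).

[12] V. Kazeev, I. Oseledets, M. Rakhuba and C. Schwab. Quantized tensor FEM for multiscale problems: diffusion problems in two and three dimensions. *Multiscale Model. Simul.* 20 (2022).

[13] V. Khrulkov, M. Rakhuba and I. Oseledets. Vico-Greengard-Ferrando quadratures in the tensor solver for integral equations. arXiv:1704.01669.

[14] R. Kress. *Linear Integral Equations*, 3rd ed. Springer, 2014.

[15] D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra Appl.* 493 (2016). arXiv:1406.7026.

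[16] C. Marcati, M. Rakhuba and C. Schwab. Tensor rank bounds for point singularities in $\mathbb R^3$. arXiv:1912.07996.

[17] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33 (2011).

[18] I. Oseledets, E. Tyrtyshnikov and N. Zamarashkin. Tensor-train ranks for matrices and their inverses. *Comput. Methods Appl. Math.* 11 (2011).

[19] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993, Chapter VII.

[20] E. Tyrtyshnikov. Tensor ranks for the inversion of tensor-product binomials. *J. Comput. Appl. Math.* 234 (2010).

[21] L. Vysotsky and M. Rakhuba. Tensor rank bounds and explicit QTT representations for the inverses of circulant matrices. arXiv:2205.04335.

[22] C. Xiao, K. Tang and Z. Zhu. Provable low-rank tensor-train approximations in the inverse of large-scale structured matrices. arXiv:2501.07210.
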